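# A Private Efron–Stein Inequality and Efficient Private Tests in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy a general statistic of independent observations must lose under $\epsilon$-Gaussian differential privacy. The Efron–Stein inequality bounds the variance of a statistic by the expected sum of its $n$ squared leave-one-out influences. We prove that the mean squared error caused by privacy is at most a universal constant times the expected sum of only the $\lceil\epsilon^{-2}\rceil$ largest. No smoothness, boundedness or dimension assumption is needed, and no logarithm is lost. The bound is tight for every statistic of bounded order, and a penalized form of it is tight for all statistics. Under mild regularity, it follows that a test can be made private at no asymptotic cost if and only if its $\lceil\epsilon^{-2}\rceil$ most influential observations carry vanishing jackknife variance. Our mechanisms are built from the null distribution, which may contain finitely many nuisance parameters. They are private on all datasets, but are not computationally efficient in general.

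## 1. Introduction

Differential privacy (DP; Dwork et al., 2006) limits the effect that any one individual can have on a published result. Hypothesis tests are among the most common such results, and their users need to know when this restriction costs power.

Chen, Pasupathy and Awan (2026) studied this question for test statistics that are averages of scalar, subexponential terms. They clamp the terms at privately estimated quantiles and add Gaussian noise. The resulting tests have the same asymptotic efficiency as their non-private counterparts. They name three limitations: the clamping rule is one-dimensional, nuisance parameters are not covered, and choosing the clamp consumes part of the privacy budget.

The first limitation is structural. Against a composite or high-dimensional alternative, a good statistic is typically a quadratic form, a log-determinant or an integrated likelihood ratio. It has no per-observation terms to clamp.

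In this paper, we show that every statistic can nevertheless be privatized as accurately as if it were the sum of its leave-one-out influences, clamped at the level best suited to the observed data.

**Contributions:**

- **A private Efron–Stein inequality.** We bound the error of privatizing an arbitrary square-integrable statistic for testing (Theorem 1). The constants are explicit, and for every $n$ they are sharp up to a factor $e^{3\epsilon^2/4}$.
- **The price of privacy for every statistic.** We characterize the least mean squared error of a private release, under a given product distribution, up to universal constants (Theorem 2). In particular, error of order $\epsilon^{-1}$ times the root mean square of the largest leave-one-out change is always attainable.
- **A criterion for efficient private tests.** We bound the finite-sample power loss against any alternative with a square-integrable likelihood ratio (Theorem 3). We give a necessary and sufficient condition for privacy to be asymptotically free (Theorem 4), and extend sufficiency to nuisance parameters (Theorem 5). When influence is spread evenly over the sample, the condition is $n\epsilon^2\to\infty$ in every dimension.

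**Organization:** Section 2 collects background. Section 3 presents the inequality and the mechanisms. Section 4 applies them to testing, and Section 5 discusses limitations. All proofs are in Appendix A.

**Related Work:** For two simple i.i.d. hypotheses, Canonne et al. (2019) showed that a noisy clamped likelihood ratio has optimal sample complexity up to constants. Exactly optimal tests are known for binary data (Awan and Slavković, 2018; Awan and Vadhan, 2023). Sample splitting privatizes general estimators and tests (Smith, 2011; Kazan et al., 2023). Narayanan (2022) determined the private sample complexity of Gaussian mean testing up to logarithmic factors.

General statistics can be privatized through smooth sensitivity (Nissim et al., 2007), inverse sensitivity (Asi and Duchi, 2020), or black-box wrappers (Linder et al., 2025). Their guarantees involve the worst case over all datasets within about $1/\epsilon$ changes of the observed one. Linder et al. show that such depth is necessary for wrappers. Our bound involves a single deletion from a random dataset, which is possible because the mechanism may use the distribution. The last step of our release mechanism is the smooth-sensitivity technique of Nissim et al., with Student noise as in Bun and Steinke (2019).

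Our proof is related to directed Poincaré inequalities, which bound the distance to monotone functions by the full squared negative gradient (Ferreira Pinto, 2024; Fei and Ferreira Pinto, 2025). Flows with vertex and edge constraints appear in monotonicity testing (Lehman and Ron, 2001; Chakrabarty and Seshadhri, 2024). Selecting a transport flow by entropy is an idea from discrete optimal transport (Hillion, 2014; Léonard, 2016). The new step is a weighted estimate that controls the vertex and edge congestion of one flow simultaneously. This is what replaces the full gradient by its largest entries.

## 2. Background

### 2.1 Hypothesis Testing

A test is a measurable function $\phi:\mathcal X^n\to[0,1]$ giving the probability of rejection. Its size under $P$ is $\mathbb E_P\phi$, and its power under $Q$ is $\mathbb E_Q\phi$. We allow $Q$ to be any distribution on $\mathcal X^n$, such as a mixture over a composite alternative.

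A sequence $Q_n$ is *contiguous* to $P_n$ if $P_n(E_n)\to0$ implies $Q_n(E_n)\to0$. Contiguity transfers $o_P$ and $O_P$ statements from $P_n$ to $Q_n$. If $\mathbb E_{P_n}|\phi_n-\psi_n|\to0$, the two tests therefore have the same asymptotic power against all contiguous alternatives. In regular problems, this gives Pitman efficiency one (van der Vaart, 1998, Chapters 6 and 14).

### 2.2 Differential Privacy

Write $x\sim x'$ if two datasets differ in at most one entry. Let $\Phi$ be the standard normal distribution function.

**Definition 1 (Dong et al., 2022).** A mechanism $M$ satisfies $\epsilon$-Gaussian DP ($\epsilon$-GDP) if, for all $x\sim x'$ and all tests $\psi$ of its output,
$$\mathbb E\psi(M(x'))\le\Phi\big(\Phi^{-1}(\mathbb E\psi(M(x)))+\epsilon\big).$$
It satisfies pure $\epsilon$-DP if the same holds with right side $e^\epsilon\,\mathbb E\psi(M(x))$.

**Proposition 1 (Dong et al., 2022; Awan and Vadhan, 2023).**

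1. A test $\phi$ is $\epsilon$-GDP if and only if $\Phi^{-1}(\phi(x'))\le\Phi^{-1}(\phi(x))+\epsilon$ for all $x\sim x'$. Such tests form a convex set.
2. The adaptive composition of $\epsilon_1$-GDP and $\epsilon_2$-GDP mechanisms is $(\epsilon_1^2+\epsilon_2^2)^{1/2}$-GDP.
3. If $M$ is $\epsilon$-GDP and $x\sim x'$, then $M(x)$ and $M(x')$ are a common post-processing of $N(0,1)$ and $N(\epsilon,1)$. Their $\chi^2$-divergence is thus at most $e^{\epsilon^2}-1$.

## 3. Problem Formulation and Basic Algorithms

### 3.1 Problem Formulation

Let $X=(X_1,\dots,X_n)$ have a product law $P$ on $\mathcal X^n$, where $\mathcal X$ is any measurable space. Let $T\in L^2(P)$ be a statistic, and write $\|\cdot\|$ for the $L^2$ norm. A mechanism may be designed using $T$ and $P$. It must be private on every dataset, while its accuracy is measured under $P$.

A *leave-one-out family* consists of functions $T_{-1},\dots,T_{-n}\in L^2(P)$ such that $T_{-i}$ does not depend on $x_i$. Its *influences* are
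$$\Delta_i=T-T_{-i}.$$
For example, $T_{-i}$ may be the statistic recomputed without observation $i$. The canonical influences are $D_iT=T-\mathbb E[T\mid X_j,\ j\ne i]$. The inequality of Efron and Stein (1981) states that $\operatorname{Var}T\le\mathbb E\sum_i\Delta_i^2$.

For $v\in\mathbb R^n$, let $\|v\|_{(k)}^2$ be the sum of the $k$ largest $v_i^2$, or of all of them if $k\ge n$. This defines a norm. Throughout,
$$k=\lceil\epsilon^{-2}\rceil,\qquad W_\epsilon(T)=\mathbb E\,\big\|(D_1T,\dots,D_nT)\big\|_{(k)}^2 .$$
Thus $W_\epsilon(T)$ is the jackknife variance carried by the $k$ most influential observations.

### 3.2 Private Thresholding

Let $Z\sim N(0,1)$ be independent of the data.

**Definition 2.** A measurable function $q:\mathcal X^n\times\mathbb R\to[-\infty,\infty]$ is *$\epsilon$-monotone* if $q(x,z)\le q(x',z+\epsilon)$ for all $x\sim x'$ and all $z$.

The Gaussian mechanism is the special case $q(x,z)=g(x)+sz/\epsilon$, where $g$ has sensitivity $s$. For general $q$, the value $q(x,Z)$ need not be private, but its comparison with one threshold is.

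**Lemma 1.** If $q$ is $\epsilon$-monotone and $c\in\mathbb R$, then $x\mapsto\Pr(q(x,Z)>c)$ and $x\mapsto\Pr(q(x,Z)\ge c)$ are $\epsilon$-GDP tests.

> **Algorithm 1:** `GDP-Threshold`$(x;T,P,\epsilon,\alpha)$
>
> 1. Let $q$ minimize $\mathbb E(q(X,Z)-T(X))^2$ over $\epsilon$-monotone functions, where $X\sim P$.
> 2. Choose $c\in\mathbb R$ and $\gamma\in[0,1]$ with $\Pr(q(X,Z)>c)+\gamma\Pr(q(X,Z)=c)=\alpha$.
> 3. Draw $Z$. Reject if $q(x,Z)>c$, and reject with probability $\gamma$ if $q(x,Z)=c$.

The minimizer exists by Lemma 3 in the appendix. Only step 3 uses the data. The test is $\epsilon$-GDP and has size exactly $\alpha$. Our main result bounds the error in step 1.

**Theorem 1 (Private Efron–Stein Inequality).** Let $\epsilon>0$ and $\theta=e^{-\epsilon^2/2}$. For every $T\in L^2(P)$ and every leave-one-out family, there is an $\epsilon$-monotone $q$ with
$$\mathbb E\big(q(X,Z)-T(X)\big)^2\le\mathbb E\min_{\eta\ge0}\left\{\frac{2\eta^2}{1-\theta}+\frac1\theta\sum_{i=1}^n\big(|\Delta_i|-\eta\big)_+^2\right\}.\tag{1}$$
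If $\epsilon\le1$, the right side is at most $6\,\mathbb E\|\Delta\|_{(k)}^2$.

*Proof sketch.* After discretizing, step 1 is an isotonic regression on a layered graph of datasets, and its Lagrange multipliers form a flow. We select the flow of greatest entropy among the shortest ones. Because changes to different observations commute, this flow balances the two routes around every square of the graph. That balance, together with log-concavity of the normal density, bounds its congestion. Cauchy–Schwarz then gives (1).

For small $\epsilon$, the first term in (1) is close to $(2\eta/\epsilon)^2$. This is the variance of the Gaussian mechanism for a sum clamped to $[-\eta,\eta]$. The second term measures what the clamp removes. The minimum is *inside* the expectation, so $\eta$ adapts to the sample with no budget set aside for choosing it. At $\eta=0$ and $\epsilon\to0$, the right side becomes the Efron–Stein bound.

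**Proposition 2 (Sharpness).** Let $T$ be the sum of $n$ independent uniform signs, with $\Delta_i=X_i$. For every $\epsilon$-monotone $q$, the left side of (1) is at least $e^{-3\epsilon^2/4}$ times the right side.

### 3.3 Private Release

Define the *price of privacy* by
$$R_\epsilon(T)=\inf\big\{\mathbb E(M(X)-T(X))^2:\ M\text{ is }\epsilon\text{-GDP}\big\}.$$
We say that $T$ has *order* $r\ge1$ if it is a sum of square-integrable functions of at most $r$ observations each. Examples include U-statistics and polynomials of degree $r$.

**Theorem 2 (Price of Privacy).** There is a universal constant $C\ge1$ such that the following hold for all $T\in L^2(P)$ and $0<\epsilon\le1$.

(a) For every leave-one-out family, some mechanism that is both $\epsilon$-GDP and pure $\epsilon$-DP satisfies
$$\mathbb E(M(X)-T(X))^2\le C\,\mathbb E\|\Delta\|_{(k)}^2\le\frac{2C}{\epsilon^2}\,\mathbb E\max_i\Delta_i^2 .$$

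(b) Let $V_\epsilon(T)=\inf_{S\in L^2(P)}\{\|T-S\|^2+W_\epsilon(S)\}$. Then
$$\tfrac14V_\epsilon(T)\le R_\epsilon(T)\le2C\,V_\epsilon(T).$$

(c) If $T$ has order $r$, then
$$\frac{W_\epsilon(T)}{144r^2}\le R_\epsilon(T)\le C\,W_\epsilon(T).$$

These bounds hold for each statistic and each product law separately. The lower bounds apply to all $\epsilon$-GDP mechanisms.

## 4. Efficient Private Tests

### 4.1 Simple Null Hypothesis

We begin with a finite-sample comparison to the Neyman–Pearson test.

**Theorem 3 (Power Loss).** Let $P$ be a product law, and let $Q$ be any law with $L=dQ/dP\in L^2(P)$. Let $\beta^*(\alpha)$ be the power of the most powerful non-private level-$\alpha$ test. For $\epsilon\le1$ and $\alpha\in(0,1)$, Algorithm 1 with $T=L$ has power at least
$$\beta^*(\alpha)-\sqrt{12\,\alpha\,W_\epsilon(L)}.$$

Now consider product laws $P_n$, statistics $T_n\in L^2(P_n)$ and budgets $\epsilon_n\in(0,1]$. The sample space may change with $n$. Let $\psi_{n,\alpha}$ be the size-$\alpha$ test that rejects for large $T_n$.

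**Definition 3.** *Privacy is free* for $T_n$ if, for every $\alpha\in(0,1)$, there are $\epsilon_n$-GDP tests $\phi_n$ with $\mathbb E_{P_n}|\phi_n-\psi_{n,\alpha}|\to0$.

We use two assumptions, both under $P_n$.

- (A.1) $T_n$ converges in law to a continuous distribution.
- (A.2) $T_n^2$ is uniformly integrable, and $\|\sum_iD_iT_n\|$ is bounded.

For statistics of bounded order, the second half of (A.2) follows from the first.

**Theorem 4 (When Privacy Is Free).** Assume (A.1).

(a) Privacy is free if and only if there are statistics $S_n=T_n+o_P(1)$ whose influences, for some leave-one-out family, satisfy $\mathbb E\|\Delta\|^2_{(k)}\to0$. The private tests can then be taken to have size exactly $\alpha$.

(b) If (A.2) also holds, privacy is free if and only if
$$W_{\epsilon_n}(T_n)\to0 .$$

(c) Suppose that, at every level, $\psi_{n,\alpha}$ is asymptotically most powerful against a contiguous sequence $Q_n$, with strictly concave limiting power $\beta(\alpha)$. Then privacy is free if and only if, for every $\alpha$, some $\epsilon_n$-GDP tests of asymptotic level $\alpha$ have limiting power $\beta(\alpha)$.

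Under the assumptions of (b) and (c), the condition $W_{\epsilon_n}(T_n)\to0$ therefore decides whether *any* private procedure attains the non-private power envelope.

### 4.2 High-Dimensional Hypotheses

**Corollary 1.** Assume (A.1). Suppose that, for some leave-one-out families, the variables $n\Delta_i^2$ are uniformly integrable over all $n$ and $i\le n$. Then privacy is free if and only if $n\epsilon_n^2\to\infty$.

**Example 1 (Covariance testing).** Let $X_i\sim N(0,\Sigma)$ in $\mathbb R^p$, with $p/n\to c\in(0,1)$ and $H_0:\Sigma=I$. Put $G=\sum_iX_iX_i^\top$. The likelihood ratio statistic is $\operatorname{tr}(G/n)-\log\det(G/n)$. Its global sensitivity is infinite, and after deterministic centering it has a nondegenerate normal limit (Bai et al., 2009).

Removing $X_iX_i^\top$ from $G$ gives, up to an additive constant that we may choose,
$$\Delta_i=|X_i|^2/n+\log B_i,\qquad B_i=\frac{\det(G-X_iX_i^\top)}{\det G}\sim\operatorname{Beta}\Big(\frac{n-p}2,\frac p2\Big).$$
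In law, $\log B_i$ is the difference of the logarithms of a $\chi^2_{n-p}$ variable and a $\chi^2_n$ variable. These logarithms and $|X_i|^2/n$ all have fourth central moment $O(n^{-2})$. Hence privacy is free exactly when $n\epsilon_n^2\to\infty$, although $\Sigma$ has order $n^2$ entries.

**Example 2 (Quadratic tests).** For i.i.d. data, let $T_n=s_n^{-1}\sum_{i<j}h_n(X_i,X_j)$, where $h_n$ is symmetric, $\mathbb E[h_n(x,X_2)]=0$ and $s_n^2=\binom n2\mathbb Eh_n^2$. Conditioning on $X_i$ gives $\mathbb E(D_iT_n)^4\le3n^2\mathbb Eh_n^4/s_n^4$. Under (A.1), Corollary 1 thus applies whenever the kernel has bounded kurtosis. The kernel $\langle x,y\rangle$ for testing a Gaussian mean has kurtosis at most $9$ in every dimension.

**Example 3 (Unequal influence).** Let $T_n=\sum_ia_{n,i}X_i$ for uniform signs $X_i$, with public weights satisfying $\sum_ia_{n,i}^2=1$ and $\max_i|a_{n,i}|\to0$. This is a regression sign test with leverages $a_{n,i}^2$. By Theorem 4(b), privacy is free exactly when the $\lceil\epsilon_n^{-2}\rceil$ largest leverages sum to $o(1)$.

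### 4.3 Nuisance Parameters

Let the null hypothesis consist of product laws $P_{n,\xi}$, with $\xi$ in a fixed compact set $\Xi\subset\mathbb R^d$. We assume the following.

- (B.1) $P_{n,\xi_n}$ is contiguous to $P_{n,\xi_n'}$ whenever $\sqrt n\,|\xi_n-\xi_n'|$ is bounded.
- (B.2) Some $(\epsilon_n/2)$-GDP estimator satisfies $\sqrt n(\hat\xi-\xi_n)=O_P(1)$ under every sequence $P_{n,\xi_n}$.

For i.i.d. data, (B.2) holds if $n\epsilon_n^2$ is bounded away from zero and some fixed bounded map $f:\mathcal X\to\mathbb R^s$ satisfies $|\mathbb E_\xi f-\mathbb E_{\xi'}f|\ge|\xi-\xi'|$. One releases the sample mean of $f$ by the Gaussian mechanism and takes an approximate minimum-distance estimate.

**Theorem 5.** Assume (B.1) and (B.2), and let $w_n=\sup_\xi W_{\epsilon_n}(T_n)\in(0,\infty)$, each term being computed under $P_{n,\xi}$. There are $\epsilon_n$-GDP mechanisms $M_n$, not depending on $\xi$, such that
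$$M_n-T_n=O_P(\sqrt{w_n})$$
under every sequence $P_{n,\xi_n}$ and every sequence contiguous to it.

Suppose that $w_n\to0$ and $T_n$ has the same continuous limit law along all null sequences. Replacing $T_n$ by $M_n$ then preserves both the asymptotic level, uniformly in $\xi$, and the local power.

## 5. Discussion

The results identify the cost of privacy with the jackknife variance of about $\epsilon^{-2}$ observations. Dimension matters only through the effect it has on those influences.

Some dependence on the model is unavoidable. Take binary data and $T=\max_ix_i$. Its deletion influences vanish under the all-zero law. Under i.i.d. Bernoulli$(J/n)$ sampling, their squares have total mean at most $Je^{-J(n-1)/n}$, which is small for large $J$. Yet the outputs of an $\epsilon$-GDP mechanism under these two laws are within $\epsilon J$ in total variation. No single mechanism is accurate under both when $\epsilon J$ is small. Infinite-dimensional nuisance parameters therefore need further assumptions.

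Our constructions also leave computation open. They solve a convex program over all datasets, whereas the estimator of Chen et al. (2026) is fast and requires no model. Finding efficient approximations to Algorithm 1, and the best constant in Theorem 2, are natural next problems.

## Appendix A. Proofs and Technical Details

### A.1 Proofs for Section 3.2

**Proof of Lemma 1.** Let $E_x=\{z:q(x,z)>c\}$, or the analogous set with $\ge$. For $x\sim x'$, we have $E_x+\epsilon\subseteq E_{x'}$. The Neyman–Pearson lemma for a normal shift gives
$$\Pr(Z\in E_{x'})\ge\Pr(Z-\epsilon\in E_x)\ge\Phi\big(\Phi^{-1}(\Pr(Z\in E_x))-\epsilon\big).$$
Now apply Proposition 1. ∎

The next lemma is the core of the paper. Let $(\kappa_z)_{z\in\mathbb Z}$ be positive weights summing to one, and define
$$\theta_z=\frac{\sqrt{\kappa_{z-1}\kappa_{z+1}}}{\kappa_z},\qquad c_1=\sum_z\kappa_z\Big(\frac1{1-\theta_{z-1}}+\frac1{1-\theta_{z+1}}\Big),\qquad c_2=\sup_z\frac1{\theta_z}.$$
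Assume that all $\theta_z<1$ and that $c_1,c_2<\infty$. Put
$$K(v)=\min_{\eta\ge0}\Big\{c_1\eta^2+c_2\sum_i(|v_i|-\eta)_+^2\Big\}.$$
This function is convex, being a partial minimum of a jointly convex function. Taking $\eta$ to be the $k$th largest $|v_i|$, or zero if $k>n$, gives
$$K(v)\le\max(c_1/k,\,c_2)\,\|v\|_{(k)}^2.\tag{2}$$

**Lemma 2.** Suppose that $P$ is a product law with full support on a finite product set. There are functions $q_z$, $z\in\mathbb Z$, with values in $[\min T,\max T]$, such that
$$q_z(x)\le q_{z+1}(x')\quad\text{for }x\sim x',\qquad\sum_z\kappa_z\|q_z-T\|^2\le\mathbb EK(\Delta).\tag{3}$$

**Proof.** It suffices to prove (3) on the layers $|z|\le N$. A pointwise subsequential limit as $N\to\infty$ and Fatou's lemma then give the result.

Let $q$ minimize $\sum_{|z|\le N}\kappa_z\|q_z-T\|^2$ under the constraints in (3), and call the minimum $H^2$. Truncation to $[\min T,\max T]$ preserves the constraints, so $q$ takes values in that interval.

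*Step 1: the dual flow.* Form a directed graph with an edge from $(x,z)$ to $(y,z+1)$ whenever $x\sim y$. The edge has *type* $i\ge1$ if $x$ and $y$ differ in coordinate $i$, and type $0$ if $x=y$. Call it *tight* if $q_z(x)=q_{z+1}(y)$.

The Karush–Kuhn–Tucker conditions give a nonnegative function $F$ on the edges, supported on tight edges, with
$$\kappa_zP(x)\big(T(x)-q_z(x)\big)=F\big(\text{edges out of }(x,z)\big)-F\big(\text{edges into }(x,z)\big).\tag{4}$$
The set of all such flows is compact because the graph is acyclic. Among them, consider those with the least total flow on edges of nonzero type. Among these, choose $F$ to minimize
$$\sum_eF(e)\log\frac{F(e)}{\sqrt{P(x)P(y)}},\tag{5}$$
where $x,y$ are the datasets at the ends of $e$, and $0\log0=0$.

If a two-edge path is tight, then so is every two-edge path with the same endpoints, because $q$ is nondecreasing along edges. Flow can therefore be moved between such paths without violating (4) or the support condition.

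*Step 2: two properties of the flow.* Consider a path $(x,z-1)\to(y,z)\to(w,z+1)$ whose edges have types $i$ and $j$. Write $F_{xy}$ and $F_{yw}$ for their flows.

(i) If $i=j\ge1$, then $F_{xy}F_{yw}=0$. Otherwise, since $x\sim w$, we could reroute some flow through $(x,z)$. This would reduce the total flow on edges of nonzero type.

(ii) If $i\ne j$, let $y'$ be the midpoint obtained by making the two moves in the opposite order. This includes the case where one move has type $0$. Then
$$\frac{F_{xy}F_{yw}}{P(y)}=\frac{F_{xy'}F_{y'w}}{P(y')}.\tag{6}$$
To see this, suppose the left side is positive, and move a small amount of flow from the route through $y$ to the route through $y'$. The total flow on nonzero types is unchanged. The right derivative of (5) is the logarithm of the ratio of the right side of (6) to the left side, with value $-\infty$ if the right side is zero. By minimality, the right side is at least the left side. Symmetry gives equality.

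Since $P$ is a product law, $P(x)P(w)=P(y)P(y')$. Combining this with (6) gives, for every $\lambda>0$,
$$2\frac{F_{xy}F_{yw}}{P(y)}=2\sqrt{\frac{F_{xy}F_{xy'}}{P(x)}\cdot\frac{F_{yw}F_{y'w}}{P(w)}}\le\lambda\frac{F_{xy}F_{xy'}}{P(x)}+\frac1\lambda\frac{F_{yw}F_{y'w}}{P(w)}.\tag{7}$$

*Step 3: the congestion bound.* Let $a_{z,i}(x)$ and $b_{z,i}(x)$ be the total type-$i$ flow out of and into $(x,z)$, each divided by $P(x)$. Set them to zero for $|z|>N$. Define
$$A_z=\sum_{i=0}^na_{z,i},\quad B_z=\sum_{i=0}^nb_{z,i},\quad\bar a_z=\sum_{i=1}^n\|a_{z,i}\|^2,\quad\bar b_z=\sum_{i=1}^n\|b_{z,i}\|^2 .$$

A path with distinct types corresponds bijectively to an ordered pair of edges of distinct types leaving $(x,z-1)$, namely those to $y$ and $y'$. It also corresponds bijectively to such a pair entering $(w,z+1)$. Summing (7) over these paths therefore gives
$$2\sum_{i\ne j}\langle b_{z,i},a_{z,j}\rangle\le\lambda\sum_{i\ne j}\langle a_{z-1,i},a_{z-1,j}\rangle+\frac1\lambda\sum_{i\ne j}\langle b_{z+1,i},b_{z+1,j}\rangle,$$
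with inner products in $L^2(P)$.

For $i\ge1$, property (i) gives $\langle b_{z,i},a_{z,i}\rangle=0$. For $i=0$, we have $b_{z,0}=a_{z-1,0}$ and $a_{z,0}=b_{z+1,0}$, so
$$2\langle b_{z,0},a_{z,0}\rangle\le\lambda\|a_{z-1,0}\|^2+\lambda^{-1}\|b_{z+1,0}\|^2.$$
Adding these relations, we obtain for every $z\in\mathbb Z$
$$2\langle A_z,B_z\rangle\le\lambda\big(\|A_{z-1}\|^2-\bar a_{z-1}\big)+\lambda^{-1}\big(\|B_{z+1}\|^2-\bar b_{z+1}\big).\tag{8}$$

By (4), $H^2=\sum_z\|A_z-B_z\|^2/\kappa_z$. Apply (8) with $\lambda=\sqrt{\kappa_{z+1}/\kappa_{z-1}}$. For this choice, $\lambda/\kappa_z=\theta_z/\kappa_{z-1}$ and $\lambda^{-1}/\kappa_z=\theta_z/\kappa_{z+1}$. Shifting the summation index gives
$$\sum_z\frac{(1-\theta_{z+1})\|A_z\|^2+\theta_{z+1}\bar a_z+(1-\theta_{z-1})\|B_z\|^2+\theta_{z-1}\bar b_z}{\kappa_z}\le H^2.\tag{9}$$

*Step 4: duality.* Multiply (4) by $T(x)-q_z(x)$ and sum over vertices. The terms in $q$ cancel because $F$ is supported on tight edges. On an edge of type $i\ge1$, we have $T(x)-T(y)=\Delta_i(x)-\Delta_i(y)$. Hence
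$$H^2=\sum_eF(e)\big(T(x)-T(y)\big)=\sum_z\sum_{i=1}^n\langle a_{z,i}-b_{z,i},\Delta_i\rangle .$$
For any function $\eta=\eta(x)\ge0$, this is at most
$$\sum_z\mathbb E\Big[\eta A_z+\sum_{i=1}^na_{z,i}(\Delta_i-\eta)_++\eta B_z+\sum_{i=1}^nb_{z,i}(-\Delta_i-\eta)_+\Big].$$
Cauchy–Schwarz with the weights in (9) now gives
$$H^2\le H\Big(\mathbb E\Big[c_1\eta^2+c_2\sum_i(|\Delta_i|-\eta)_+^2\Big]\Big)^{1/2}.$$
Choose $\eta(x)$ to attain $K(\Delta(x))$. ∎

The next lemma lets us take limits while keeping the constraints on *every* dataset.

**Lemma 3.** Let $\nu$ be a probability law on $\mathbb R$ or $\mathbb Z$, and fix a shift $s>0$ in the same set. Suppose that measurable functions $q^m$ satisfy $q^m(x,z)\le q^m(x',z+s)$ for all $x\sim x'$ and all $z$. Then some extended-real-valued $q$ with the same property satisfies $\|q-T\|\le\liminf_m\|q^m-T\|$ in $L^2(P\otimes\nu)$.

**Proof.** Assume the lower limit is finite, and pass to a subsequence attaining it. Truncation at sufficiently high levels preserves the constraints and the limit, so we may take each $q^m$ bounded. A further subsequence converges weakly, and its limit satisfies the norm bound.

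By Mazur's lemma, finite convex combinations of the $q^m$ converge to that limit in norm, and along a subsequence almost everywhere. Let $q$ be their pointwise upper limit. Convex combinations and upper limits preserve the constraints. ∎

**Proof of Theorem 1.** First suppose that the space is finite and $P$ has full support. Write $Z=\epsilon(J+U)$ with $J\in\mathbb Z$ and $U\in[0,1)$. Given $U=u$, the variable $J$ has weights
$$\kappa^u_z\propto e^{-\epsilon^2(z+u)^2/2}.$$
For these weights, $\theta_z=\theta$ for all $z$. Thus $c_1=2/(1-\theta)$ and $c_2=1/\theta$, and $\mathbb EK(\Delta)$ is the right side of (1).

Let $q^u_z$ be given by Lemma 2, and set $q^m(x,Z)=q_J^{\lfloor mU\rfloor/m}(x)$. This function is $\epsilon$-monotone, because adding $\epsilon$ to $Z$ increases $J$ by one and fixes $U$. The $q^u_z$ are uniformly bounded, and $u\mapsto\kappa^u$ is uniformly continuous in $\ell^1$ on $[0,1]$. Hence $\|q^m-T\|^2\le\mathbb EK(\Delta)+o(1)$, and Lemma 3 applies.

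For a general space, choose finite partitions of each coordinate whose product $\sigma$-fields $\mathcal G_m$ satisfy $T^m:=\mathbb E[T\mid\mathcal G_m]\to T$ in $L^2$. Merge each null cell into a cell of positive probability. By independence, the functions $\mathbb E[T_{-i}\mid\mathcal G_m]$ form a leave-one-out family for $T^m$. Its influences are $\Delta^m=\mathbb E[\Delta\mid\mathcal G_m]$, and Jensen's inequality gives $\mathbb EK(\Delta^m)\le\mathbb EK(\Delta)$.

Apply the finite case to $T^m$ on the cells. Neighboring datasets have neighboring cell labels, so the resulting functions are $\epsilon$-monotone on $\mathcal X^n$. Lemma 3 gives (1).

For $\epsilon\le1$, we have $c_1\le6/\epsilon^2$ and $c_2\le2$. The last assertion follows from (2). ∎

The same partition argument shows that (3) holds on general spaces, with extended-real-valued $q_z$.

**Proof of Proposition 2.** Minimizing over $\eta$ shows that the right side of (1) equals $\big((1-\theta)/2+\theta/n\big)^{-1}$.

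Let $h=q-T$, which we may assume is square-integrable. Write $x^{i,\pm}$ for $x$ with its $i$th entry set to $\pm1$. Monotonicity gives, almost everywhere,
$$2\le h(x^{i,-},z+\epsilon/2)-h(x^{i,+},z-\epsilon/2).$$
Put $\Lambda_\pm=e^{\pm\epsilon Z/2-\epsilon^2/8}$ and $s=\epsilon^2/4$. Taking expectations and averaging over $i$ yields
$$2\le\mathbb E\Big[h\Big(\Lambda_+-\Lambda_--\frac Tn(\Lambda_++\Lambda_-)\Big)\Big]\le2\|h\|\sqrt{\sinh s+\frac{\cosh s}n}.$$
The claim follows because $(1-\theta)/2=e^{-s}\sinh s$ and $\theta\ge e^{-3s}\cosh s$. ∎

### A.2 Proofs for Section 3.3

**Proof of Theorem 2(a).** Let $\epsilon_0=\epsilon/120$ and $\kappa_z\propto\cosh^{-4}(\epsilon_0z)$. Then
$$\theta_z=\Big(1+\frac{\sinh^2\epsilon_0}{\cosh^2(\epsilon_0z)}\Big)^{-2},\qquad\frac1{\theta_z}\le2,\qquad\frac1{1-\theta_z}\le1+\frac{\cosh^2(\epsilon_0z)}{\epsilon_0^2}.$$
Comparing sums with $\int\cosh^{-2}=2$ and $\int\cosh^{-4}=4/3$ gives $\sum_z\kappa_z\cosh^2(\epsilon_0(z\pm1))\le2$. Thus $c_1\le6/\epsilon_0^2$. By (2) and (3), there are functions $q_z$ satisfying the constraints in (3) with
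$$H^2:=\sum_z\kappa_z\|q_z-T\|^2\le C_0\,\mathbb E\|\Delta\|^2_{(k)}$$
for a universal $C_0$.

The series $\sum_z\kappa_z|q_z|$ is finite at some dataset $x_0$. It is then finite everywhere, because $q_{z-n}(x_0)\le q_z(x)\le q_{z+n}(x_0)$ and consecutive weights have ratio at most $e^{4\epsilon_0}$. Define
$$g=\sum_z\kappa_zq_z,\qquad\sigma=\sum_{z>0}\kappa_z(q_z-q_{-z})\ge0,\qquad M(x)=g(x)+\sigma(x)Y.$$
Here $Y$ has density $2/(\pi(1+y^2)^2)$, with mean zero and variance one. Since $\sigma=\sum_z\kappa_z\operatorname{sign}(z)(q_z-T)$, Jensen's inequality gives
$$\mathbb E(M-T)^2=\|g-T\|^2+\|\sigma\|^2\le2H^2.$$

To prove privacy, let $x\sim x'$. Both $q_z(x)$ and $q_z(x')$ lie between $q_{z-1}(x)$ and $q_{z+1}(x)$. Hence $|g(x')-g(x)|$ and $|\sigma(x')-\sigma(x)|$ are both at most
$$\sum_z\kappa_z(q_{z+1}-q_{z-1})(x)=\sum_{z>0}(\kappa_{z-1}-\kappa_{z+1})(q_z-q_{-z})(x)\le\delta\sigma(x),$$
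where $\delta=2\sinh(4\epsilon_0)$.

If $\sigma$ vanishes anywhere, it follows that $M$ is constant. Otherwise $|\log\sigma(x')-\log\sigma(x)|\le\delta$. The log-density of $g+\sigma Y$ has absolute derivative at most $2/\sigma$ in $g$, and at most $3$ in $\log\sigma$. So $M$ is pure $\epsilon'$-DP with $\epsilon'=5\delta\le0.34\epsilon$.

Finally, let $p(x)$ be the rejection probability of any test of $M(x)$. Its logit changes by at most $2\epsilon'$ between neighbors. The function $\Phi'\circ\Phi^{-1}$ is concave, so it is at least $\sqrt{2/\pi}\min(p,1-p)$. The derivative of $\Phi^{-1}(p)$ with respect to the logit is therefore at most $\sqrt{\pi/2}$. Thus $M$ is $\sqrt{2\pi}\,\epsilon'$-GDP, and $\sqrt{2\pi}\,\epsilon'\le\epsilon$. ∎

For the lower bounds, write $[T]=W_\epsilon(T)^{1/2}$, which is a seminorm. Let $\mathcal N_\rho$ be the averaging operator that keeps each coordinate independently with probability $\rho$ and resamples it otherwise. In the orthogonal Hoeffding decomposition $T=\sum_{I\subseteq\{1,\dots,n\}}T_I$, we have
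$$D_iT=\sum_{I\ni i}T_I,\qquad\mathcal N_\rho T=\sum_I\rho^{|I|}T_I.$$

**Lemma 4.** For $S,T\in L^2(P)$ and $0\le\rho<1$,
$$[\mathcal N_\rho T]\le[S]+\frac{\|T-S\|}{\sqrt{1-\rho}},\qquad[T-\mathcal N_\rho T]\le\sqrt{1-\rho}\,\Big\|\sum_iD_iT\Big\|.$$

**Proof.** The operators $D_i$ and $\mathcal N_\rho$ commute, so Jensen's inequality gives $[\mathcal N_\rho S]\le[S]$. For every $f$,
$$[f]^2\le\sum_i\|D_if\|^2=\sum_I|I|\,\|f_I\|^2.$$
For the first claim, take $f=\mathcal N_\rho(T-S)$ and use $m\rho^{2m}\le1/(1-\rho)$. For the second, take $f=T-\mathcal N_\rho T$ and use $m(1-\rho^m)^2\le m^2(1-\rho)$. ∎

**Proof of Theorem 2(b) and (c).** The upper bounds follow by applying part (a) to $S$ and to $T$, respectively.

For the lower bounds, let $M$ be $\epsilon$-GDP with finite mean squared error $\mathcal E$. Let $S(x)$ and $s(x)^2$ be the mean and variance of $M(x)$, so that $\mathcal E=\|T-S\|^2+\|s\|^2$. Proposition 1 and Cauchy–Schwarz give
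$$|S(x')-S(x)|\le\sqrt{e^{\epsilon^2}-1}\;s(x)\qquad(x\sim x')$$
whenever $s(x)$ is finite. Averaging over a replacement of coordinate $i$ gives the same bound for $|D_iS(x)|$. Since $k(e^{\epsilon^2}-1)\le2(e-1)<4$, we get $[S]\le2\|s\|$. This proves (b).

Now suppose that $T$ has order $r$, and put $\delta=1/(4r^2)$. Lemma 4 gives
$$[\mathcal N_\rho T]\le(2+2r)\sqrt{\mathcal E}\le4r\sqrt{\mathcal E}\qquad(0\le\rho\le1-\delta).$$
The map $\rho\mapsto\mathcal N_\rho T$ is a polynomial of degree at most $r$. By Chebyshev's extremal inequality, a real polynomial of that degree bounded by one on $[0,1-\delta]$ is bounded at $1$ by
$$\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^r=\Big(\frac{2r+1}{2r-1}\Big)^r\le3.$$
The Hahn–Banach theorem extends this bound to polynomials with values in a seminormed space. Hence $[T]\le12r\sqrt{\mathcal E}$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 3.** Let $\psi$ be the most powerful size-$\alpha$ test, and let $\tilde\phi=\mathbf 1\{q>c\}+\gamma\mathbf 1\{q=c\}$. Both have mean $\alpha$ under the null, and $(q-c)(\psi-\tilde\phi)\le0$. Thus $\mathbb E[q(\psi-\tilde\phi)]\le0$. The power loss is therefore
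$$\mathbb E[L(\psi-\tilde\phi)]\le\mathbb E[(L-q)(\psi-\tilde\phi)]\le\|L-q\|\sqrt{2\alpha},$$
where we used $(\psi-\tilde\phi)^2\le\psi+\tilde\phi$. Apply Theorem 1. ∎

**Proof of Theorem 4.** By (A.1), if the limit law puts mass $\alpha\in(0,1)$ above $t$, then $\psi_{n,\alpha}-\mathbf 1\{T_n>t\}\to0$ in $L^1$.

*Sufficiency in (a) and (b).* Run Algorithm 1 on $S_n$, taking $S_n=T_n$ for (b). By Theorem 1, $q_n(X,Z)-T_n\to0$ in probability. The limit law is continuous, so the size-$\alpha$ threshold test based on $q_n$ also differs from $\mathbf 1\{T_n>t\}$ by $o(1)$ in $L^1$. Average over $Z$.

*Necessity in (a) and (b).* Suppose that privacy is free. For every real $t$, there are $\epsilon_n$-GDP tests with $\phi_{n,t}-\mathbf 1\{T_n>t\}\to0$ in probability. Constant tests serve when the limiting tail probability is zero or one.

Fix $\tau,m>0$ and a positive integer $J$. Put $\delta=2\tau/J$ and $t_j=-\tau+j\delta$, and define
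$$g_n=-\tau+\delta\sum_{j=1}^J\min\Big\{1,\Big(\frac{\Phi^{-1}(\phi_{n,t_j})}m\Big)_+\Big\}.$$
With probability tending to one, the $j$th summand equals $\mathbf 1\{T_n>t_j\}$ for every $j$. On that event, $g_n$ is within $\delta$ of $T_n$ truncated to $[-\tau,\tau]$. Also $|g_n|\le\tau$ everywhere.

By Proposition 1, $g_n$ has sensitivity at most $2\tau\epsilon_n/m$, so $[g_n]\le3\tau/m$. Let $m\to\infty$, then $J\to\infty$, then $\tau\to\infty$. A diagonal choice gives statistics $S_n$ with $[S_n]\to0$ and $S_n-T_n\to0$ in probability. This proves (a).

Under (A.2), we also have
$$\limsup_n\|g_n-T_n\|\le\delta+\sup_n\|(|T_n|-\tau)_+\|,$$
so the diagonal choice can ensure $\|S_n-T_n\|\to0$. Lemma 4 then gives, for each $\rho<1$,
$$\limsup_n\,[T_n]\le\sqrt{1-\rho}\,\sup_n\Big\|\sum_iD_iT_n\Big\|.$$
Letting $\rho\to1$ proves (b).

*Part (c).* If privacy is free, contiguity gives the stated power.

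Conversely, let $\phi_n$ have asymptotic level $\alpha$ and limiting power $\beta(\alpha)$. Extend $\beta$ continuously to $[0,1]$. Consider any subsequence along which the sizes of $\min(\phi_n,\psi_{n,\alpha})$ and $\max(\phi_n,\psi_{n,\alpha})$ converge, with limits $\alpha_1$ and $\alpha_2$. These two tests sum to $\phi_n+\psi_{n,\alpha}$. Hence $\alpha_1+\alpha_2\le2\alpha$ and
$$2\beta(\alpha)\le\beta(\alpha_1)+\beta(\alpha_2)\le2\beta\Big(\frac{\alpha_1+\alpha_2}2\Big)\le2\beta(\alpha).$$
Strict concavity forces $\alpha_1=\alpha_2$. Thus $\mathbb E_{P_n}|\phi_n-\psi_{n,\alpha}|\to0$. ∎

**Proof of Corollary 1.** For every $m>0$,
$$\mathbb E\|\Delta\|_{(k)}^2\le\frac{km}n+\max_i\mathbb E\big[n\Delta_i^2\,\mathbf 1\{n\Delta_i^2>m\}\big].$$
If $n\epsilon_n^2\to\infty$, then $k/n\to0$. Uniform integrability makes the left side tend to zero, and Theorem 4(a) applies.

Conversely, suppose that privacy is free, and take $\alpha=1/2$. For large $n$, the test $\phi_n$ is nonconstant, so $u_n=\Phi^{-1}(\phi_n)$ is finite and has sensitivity at most $\epsilon_n$. The classical Efron–Stein inequality gives $\operatorname{Var}u_n\le n\epsilon_n^2$. For every fixed $m$, each of the events $\{u_n>m\}$ and $\{u_n<-m\}$ has probability tending to $1/2$. Thus $\operatorname{Var}u_n\to\infty$. ∎

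**Proof of Theorem 5.** Let $\Xi_n$ be a maximal $n^{-1/2}$-separated subset of $\Xi$. For each $\zeta\in\Xi_n$, apply Theorem 2(a) under $P_{n,\zeta}$ with budget $\epsilon_n/2$. Since $\lceil4\epsilon_n^{-2}\rceil\le4k$, this gives a mechanism $M_{n,\zeta}$ with mean squared error at most $4Cw_n$ under $P_{n,\zeta}$.

Round $\hat\xi$ to a nearest point $\tilde\xi\in\Xi_n$, and release $M_n=M_{n,\tilde\xi}$ using fresh randomness. By composition, $M_n$ is $\epsilon_n$-GDP.

Fix a sequence $\xi_n$ and a constant $m$. At most $(2m+1)^d$ points of $\Xi_n$ lie within $m/\sqrt n$ of $\xi_n$. For any sequence $\zeta_n$ of such points, $(M_{n,\zeta_n}-T_n)/\sqrt{w_n}$ is tight under $P_{n,\zeta_n}$. By (B.1), it is also tight under $P_{n,\xi_n}$. A union bound shows that its largest absolute value over these grid points is tight.

By (B.2), $\tilde\xi$ is one of these points with probability arbitrarily close to one when $m$ is large. This proves the claim under $P_{n,\xi_n}$, and contiguity gives the rest. ∎
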